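# The Length of the Path of Conjugate Gradients

Claude

*Autonomous unpublished manuscript*

The estimates given by the conjugate gradient method for a symmetric positive definite system $Ax=k$ are the vertices of a polygon. It is shown that, in exact arithmetic, the length of this polygon always lies between 1 and 3/2 times the length of the curve of steepest descent from the same point. For order at most $n$ and condition number at most $\kappa$, the supremum of the squared ratio of length to initial error is $n\tanh\bigl((\ln\kappa)/2n\bigr)$, to within an additive 9/4. Long polygons are constructed, among them one based on the Legendre polynomials. A bound of the same order $\sqrt{\ln\kappa}$ holds when the products with $A$ carry small relative errors $\epsilon$, provided that $\epsilon\kappa\ln(1/\epsilon)\le 1/100$, the other operations are exact, and the process is stopped at relative residual $\epsilon^2$. This determines, as $\epsilon\to0$, the worst-case accuracy of the method under such errors.

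## 1. Introduction

An iterative method for a linear system moves a point from an initial estimate to the solution. One usually asks how many steps this takes. One may also ask how far the point travels. The second question has a numerical meaning, because an error in a matrix-vector product enters the final residual multiplied by the length of the step in which it was made.

For the conjugate gradient method, Hestenes and Stiefel[1] established the following facts:

(1) Every step brings the estimate nearer to the solution.

(2) Any two steps make an acute angle, so that the polygon never turns back.

(3) The scalars of the method are subject to no condition except positivity.

By (2), a polygon of $m$ steps is at most $\sqrt m$ times as long as the segment joining its ends. Summation of the Chebyshev convergence estimate replaces $\sqrt m$ by a power of the condition number $\kappa$. We know of no better bound in the literature, and (3) might suggest that little more can be said. The purpose of this paper is to find how far (1) and (2) can be strengthened. The results, all for symmetric positive definite systems, are these:

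(a) For each individual system, the polygon is at least as long as the curve of steepest descent, and at most 3/2 times as long. The constant 1 is exact. The constant 3/2 cannot be lowered below $\sqrt2$.

(b) The polygon is at most $(\frac12\ln\kappa+\frac94)^{1/2}$ times as long as the segment joining its ends, whatever the order of the system.

(c) For every $\kappa$ there is a system for which this ratio exceeds $(\frac12\ln\kappa)^{1/2}$. The joint dependence on the order and on $\kappa$ is found with the same precision.

(d) Statements (a) to (c) concern exact arithmetic. If only the products with $A$ are inexact, with relative error $\epsilon$, the worst final residual is $(\frac12\ln\kappa+O(1))^{1/2}\,\epsilon\|A\|$ times the initial error, in the limit $\epsilon\to0$. The number of steps does not enter.

Monotonicity properties of the kind (1) and (2) have been extended by Steihaug, by Fong and Saunders, and by Liu and Roosta.[2] Lengths have been studied chiefly for gradient descent. Manselli and Pucci[3] gave bounds depending on the dimension. The closest earlier work is that of Gupta, Balakrishnan, and Ramdas,[4] who proved that the worst ratio for gradient flow and short-step gradient descent on quadratic functions has the order $\min(\sqrt n,\sqrt{\ln\kappa})$. In those processes each eigencomponent decays separately at a known rate, which is not so for conjugate gradients. Hucker, Reiss, and Stark[5] have compared the conjugate gradient polygon with gradient flow in terms of prediction errors.

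The effect of inexact products on the residual was analyzed by Greenbaum, whose bound grows with the number of steps, and by van den Eshof and Sleijpen.[6] The bound of the residual error by the sum of the step lengths comes from that work. That the error identities of HS can be recovered from local orthogonality alone, an idea used in section 10, is due to Strakoš and Tichý.[7]

[1] M. R. Hestenes and E. Stiefel, Methods of conjugate gradients for solving linear systems, J. Research NBS **49**, 409–436 (1952). This paper is cited as HS.

[2] T. Steihaug, The conjugate gradient method and trust regions in large scale optimization, SIAM J. Numer. Anal. **20** (1983); D. C.-L. Fong and M. A. Saunders, CG versus MINRES: an empirical comparison, SQU J. Sci. **17** (2012); Y. Liu and F. Roosta, MINRES: from negative curvature detection to monotonicity properties, arXiv:2206.05732.

[3] P. Manselli and C. Pucci, Maximum length of steepest descent curves for quasi-convex functions, Geom. Dedicata **38** (1991).

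[4] C. Gupta, S. Balakrishnan, and A. Ramdas, Path length bounds for gradient descent and flow, J. Mach. Learn. Res. **22** (2021).

[5] L. Hucker, M. Reiss, and T. Stark, Comparing regularisation paths of (conjugate) gradient estimators in ridge regression, arXiv preprint (2025).

[6] A. Greenbaum, Estimating the attainable accuracy of recursively computed residual methods, SIAM J. Matrix Anal. Appl. **18** (1997); J. van den Eshof and G. L. G. Sleijpen, Inexact Krylov subspace methods for linear systems, ibid. **26** (2004).

[7] Z. Strakoš and P. Tichý, On error estimation in the conjugate gradient method and why it works in finite precision computations, Electron. Trans. Numer. Anal. **13**, 56–80 (2002).

## 2. Notations and Terminology

The matrix $A$ is real, symmetric, positive definite, and of order $n$. Its extreme eigenvalues are $\lambda_{\min}$ and $\lambda_{\max}$, and $\kappa=\lambda_{\max}/\lambda_{\min}$ is its *condition number*. We write $(x,y)$ for the scalar product, $|x|$ for the Euclidean length, and $x^*$ for the transpose. The solution of $Ax=k$ is $h$, and the initial estimate $x_0$ is supposed different from $h$.

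The conjugate gradient method (cg-method) starts from $p_0=r_0=k-Ax_0$ and proceeds by

$$
\begin{aligned}
a_i&=\frac{|r_i|^2}{(p_i,Ap_i)}, & x_{i+1}&=x_i+a_ip_i,\\
r_{i+1}&=r_i-a_iAp_i, & p_{i+1}&=r_{i+1}+\frac{|r_{i+1}|^2}{|r_i|^2}\,p_i .
\end{aligned}\tag{2:1}
$$

Put $y_i=h-x_i$ and $f_i=(y_i,Ay_i)$. We use the following results of HS (theorems 4:2, 5:1, and 6:1). The process ends with $x_m=h$ for a first index $m\le n$. The residuals $r_0,\dots,r_{m-1}$ are mutually orthogonal, $(p_i,Ap_j)=0$ for $i\ne j$, and $f_i-f_{i+1}=a_i|r_i|^2$.

For $0\le i<m$ set

$$
q_i=\frac{p_i}{|r_i|^2},\qquad w_i=|q_i|,\qquad \Delta_i=a_i|r_i|^2, \tag{2:2}
$$

and let $q_{-1}=0$, $w_{-1}=0$. In this normalization, which is that of HS (9:5), the method reads

$$
q_i=q_{i-1}+\frac{r_i}{|r_i|^2},\quad \Delta_i=\frac1{(q_i,Aq_i)},\quad x_{i+1}=x_i+\Delta_iq_i,\quad r_{i+1}=r_i-\Delta_iAq_i. \tag{2:3}
$$

The *cg-polygon* has the vertices $x_0,\dots,x_m$. Its sides and its total length are

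$$
\ell_i=|x_{i+1}-x_i|=\Delta_iw_i,\qquad L=\ell_0+\dots+\ell_{m-1}.
$$

The *curve of steepest descent*, or gradient flow, is the solution of $x'(t)=k-Ax(t)$ with $x(0)=x_0$. It tends to $h$, and its length is

$$
G=\int_0^\infty|e^{-tA}r_0|\,dt=\int_0^\infty|Ae^{-tA}y_0|\,dt. \tag{2:4}
$$

Finally, let

$$
\Phi_n(\kappa)=n\tanh\frac{\ln\kappa}{2n}.
$$

This function is nondecreasing in $n$ and in $\kappa$, and tends to $\frac12\ln\kappa$ as $n\to\infty$.

## 3. Principal Results

We collect here the formulas to be established. For every system and every initial estimate,

$$
G\le L\le\tfrac32\,G. \tag{3:1}
$$

This is proved in section 5. The quantity $L$ comes from a nonlinear process that is sensitive to the fine structure of the spectrum, whereas $G$ is a norm of $y_0$. Section 6 draws the consequence that, up to constant factors, $L$ depends only on how the initial error is divided among the octaves of the spectrum.

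Let $Z(n,\kappa)$ be the supremum of $L^2/|y_0|^2$ over all systems of order at most $n$ and condition number at most $\kappa$. Sections 7 and 8 give

$$
\Phi_n(\kappa)\le Z(n,\kappa)\le\Phi_n(\kappa)+\tfrac94\qquad(n\ge1,\ \kappa\ge1). \tag{3:2}
$$

Section 9 describes a system whose eigenvalues are the zeros of a Legendre polynomial, and for which

$$
\frac{L^2}{|y_0|^2}=1+\frac12+\dots+\frac1n,\qquad\kappa\le n(n+1). \tag{3:3}
$$

The same systems show that the best constant on the right of (3:1) is at least $\sqrt2$. Its exact value in the interval $[\sqrt2,\frac32]$ is not determined here, nor is the best additive constant in (3:2).

Inexact products are treated in section 10. Rounding errors in the scalar products and vector additions are not considered.

## 4. Basic Relations for the cg-Polygon

Let $V_i$ be the space spanned by $q_i,\dots,q_{m-1}$. The space $V_0$ is also spanned by the residuals, and by (2:3) it is invariant under $A$. The two theorems of this section restate results of HS in the form that we need.

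**Theorem 4:1.** *The vectors $q_i$ satisfy*

$$
(q_i,r_0)=1,\qquad(q_i,q_j)=w_i^2\quad(i\le j),\qquad w_i^2-w_{i-1}^2=|r_i|^{-2}. \tag{4:1}
$$

*On $V_0$ one has*

$$
A^{-1}=\sum_{i=0}^{m-1}\Delta_iq_iq_i^*. \tag{4:2}
$$

*The length of the polygon and the distance between its ends are given by*

$$
L=\sum_{i=0}^{m-1}f_i(w_i-w_{i-1}),\qquad|y_0|^2=\sum_{i=0}^{m-1}f_i^2(w_i^2-w_{i-1}^2). \tag{4:3}
$$

*Moreover,*

$$
f_0w_0^2\ge\frac1{\lambda_{\max}},\qquad f_iw_i^2\le\frac1{\lambda_{\min}}. \tag{4:4}
$$

The relations (4:1) follow from $q_i=\sum_{j\le i}r_j/|r_j|^2$ and the orthogonality of the residuals. Both sides of (4:2) carry $Aq_j$ into $q_j$ for every $j$, and hence they agree. Since $\Delta_i=f_i-f_{i+1}$ and $f_m=0$, summation by parts gives the first formula (4:3). It also gives

$$
y_0=\sum_i\Delta_iq_i=\sum_if_i\frac{r_i}{|r_i|^2},
$$

from which the second follows.

The number $f_0w_0^2$ is the Rayleigh quotient of $A^{-1}$ at $r_0$, and so is at least $1/\lambda_{\max}$. Finally, $y_i=\sum_{j\ge i}\Delta_jq_j$, so that by (4:1)

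$$
f_iw_i^2=(y_i,q_i)\le|y_i|w_i\le w_i(f_i/\lambda_{\min})^{1/2}.
$$

This yields the second inequality (4:4).

**Theorem 4:2.** *Any numbers $0<w_0<\dots<w_{n-1}$ and $f_0>\dots>f_{n-1}>f_n=0$ belong to a cg-process of order $n$ with $m=n$. Its matrix is*

$$
A=\sum_{i=0}^{n-1}\frac{(r_i-r_{i+1})(r_i-r_{i+1})^*}{\Delta_i}\qquad(r_n=0). \tag{4:5}
$$

This is a form of theorem 18:3 of HS.[8] For a direct proof, choose orthogonal vectors $r_i$ with $|r_i|^{-2}=w_i^2-w_{i-1}^2$. Put $q_i=\sum_{j\le i}r_j/|r_j|^2$ and $\Delta_i=f_i-f_{i+1}$, and define $A$ by (4:5). The product $(q_j,r_i-r_{i+1})$ equals 1 for $i=j$ and 0 otherwise. Hence $A$ is positive definite, $\Delta_jAq_j=r_j-r_{j+1}$, and $(q_j,Aq_j)=1/\Delta_j$. Thus (2:3) holds with $x_0=0$ and $k=r_0$.

[8] See also G. Meurant, On prescribing the convergence behavior of the conjugate gradient algorithm, Numer. Algorithms **84** (2020).

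## 5. Comparison With the Curve of Steepest Descent

We do not compare the two paths point by point. Instead we build up $A^{-1}$ from the terms of (4:2), beginning with the last, and follow the growth of the integral (2:4). The effect of one term is described by the following theorem.

**Theorem 5:1.** *Let $v$ be a unit vector and $C$ a symmetric matrix. Suppose that $C+svv^*$ is positive definite for $s_1\le s\le s_2$, where $s_1<s_2$. Denote its inverse by $B=B(s)$, and set*

$$
\gamma(s)=\int_0^\infty|e^{-tB}v|\,dt.
$$

*Then*

$$
\tfrac23(s_2-s_1)\le\gamma(s_2)-\gamma(s_1)\le s_2-s_1. \tag{5:1}
$$

*The second inequality is strict unless $v$ is an eigenvector of $C$.*

For the proof we introduce two functions of $u\ge0$, both depending also on $s$:

$$
S(u)=(v,e^{-uB}v),\qquad\varphi(u)=-\frac{\partial S}{\partial u}=(v,Be^{-uB}v).
$$

As $u$ goes from 0 to $\infty$, $S$ decreases from 1 to 0. Also $\gamma=\frac12\int_0^\infty S(u)^{1/2}du$.

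We have $dB/ds=-Bvv^*B$. By Duhamel's formula for the derivative of an exponential,

$$
\frac{\partial S(u)}{\partial s}=\int_0^u\bigl(v,e^{-(u-t)B}Bvv^*Be^{-tB}v\bigr)dt=\int_0^u\varphi(u-t)\varphi(t)\,dt.
$$

Since this is nonnegative, the integrations in $s$ and $u$ may be interchanged. We find that $\gamma(s_2)-\gamma(s_1)=\int_{s_1}^{s_2}J(s)\,ds$, where

$$
J=\frac14\int_0^\infty\!\!\int_0^\infty\frac{\varphi(t)\varphi(t')}{S(t+t')^{1/2}}\,dt\,dt'. \tag{5:2}
$$

The denominator is controlled by the inequalities

$$
S(t)S(t')\le S(t+t')\le\min\{S(t),S(t')\}. \tag{5:3}
$$

The second holds because $S$ decreases. The first is Chebyshev's inequality for similarly ordered sequences. Indeed, $S(t)=\sum_j\mu_je^{-t\nu_j}$, where the $\nu_j$ are the eigenvalues of $B$, $\mu_j\ge0$, and $\sum\mu_j=1$. Therefore

$$
S(t+t')-S(t)S(t')=\tfrac12\sum_{j,l}\mu_j\mu_l\bigl(e^{-t\nu_j}-e^{-t\nu_l}\bigr)\bigl(e^{-t'\nu_j}-e^{-t'\nu_l}\bigr)\ge0.
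$$

For $t,t'>0$ this sum is positive unless $v$ is an eigenvector of $B$, that is, of $C$.

Insert (5:3) in (5:2), and take $\alpha=S(t)$ and $\beta=S(t')$ as new variables. The matrix then disappears from the problem, and there remains

$$
\frac14\int_0^1\!\!\int_0^1\frac{d\alpha\,d\beta}{\min(\alpha,\beta)^{1/2}}\le J\le\frac14\int_0^1\!\!\int_0^1\frac{d\alpha\,d\beta}{(\alpha\beta)^{1/2}}.
$$

The two double integrals equal $8/3$ and $4$. Hence $\frac23\le J\le1$, with $J<1$ unless $v$ is an eigenvector. This proves the theorem.

**Theorem 5:2.** *For every system, $G\le L\le\frac32G$. The equality $L=G$ holds if, and only if, $r_0$ is an eigenvector of $A$.*

Both paths lie in $x_0+V_0$, so we may work in $V_0$. For $u>0$ let $E_u(\xi)=e^{-u/\xi}$ when $\xi>0$, and let $E_u(0)=0$. For a symmetric matrix $C$ with $0\le C\le A^{-1}$ define

$$
\Gamma(C)=\frac12\int_0^\infty\bigl(r_0,E_u(C)r_0\bigr)^{1/2}du.
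$$

The function $E_u$ is continuous on $\xi\ge0$, and the integrand is at most $|r_0|e^{-u\lambda_{\min}/2}$. By dominated convergence, $\Gamma$ is continuous, even where the rank of $C$ changes.

Put $C_i=\sum_{j\ge i}\Delta_jq_jq_j^*$. By (4:2) we have $\Gamma(C_0)=G$, while $\Gamma(C_m)=\Gamma(0)=0$. It is therefore enough to show that

$$
\tfrac23\,\ell_i\le\Gamma(C_i)-\Gamma(C_{i+1})\le\ell_i. \tag{5:4}
$$

Let $v=q_i/w_i$. As $s$ runs from $0$ to $\Delta_iw_i^2$, the matrix $C(s)=C_{i+1}+svv^*$ runs from $C_{i+1}$ to $C_i$. For $s>0$ it is positive definite on $V_i$ and vanishes on the orthogonal complement of $V_i$. Hence $\Gamma(C(s))$ involves only the orthogonal projection of $r_0$ on $V_i$.

By (4:1), the vectors $r_0$ and $q_i/w_i^2$ both have the scalar product 1 with each of $q_i,\dots,q_{m-1}$. The projection is therefore $q_i/w_i^2=v/w_i$. It has the same direction as the term being added, which is what theorem 5:1 requires. We obtain

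$$
\Gamma(C(s))=\frac{\gamma(s)}{w_i}\qquad(s>0),
$$

where $\gamma$ is the function of theorem 5:1, formed in the space $V_i$. Apply (5:1) with $s_2=\Delta_iw_i^2$ and let $s_1\to0$. Since $s_2/w_i=\ell_i$, the result is (5:4).

If $r_0$ is not an eigenvector of $A$, then $J<1$ throughout the stage $i=0$, and so $G<L$. If it is an eigenvector, both paths coincide with the segment from $x_0$ to $h$. The proof is complete.

## 6. Consequences of the Comparison

For each integer $j$, let $y^{(j)}$ be the component of $y_0$ that belongs to the eigenvalues in the octave $2^j\le\lambda<2^{j+1}$.

**Theorem 6:1.** *For every system,*

$$
\frac16\sum_j|y^{(j)}|\le L\le3\sum_j|y^{(j)}|. \tag{6:1}
$$

*In particular, if the spectrum meets only $d$ octaves, then $L\le3\sqrt d\,|y_0|$, whatever $n$ and $\kappa$ may be.*

We have $|Ae^{-tA}y^{(j)}|\le2^{j+1}e^{-2^jt}|y^{(j)}|$, and hence $G\le2\sum|y^{(j)}|$.

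On the other hand, let $2^{-j-1}\le t\le2^{-j}$. For $\lambda$ in the $j$th octave, $\lambda t$ lies between $\frac12$ and $2$, so that $\lambda te^{-\lambda t}\ge2e^{-2}$. Thus $|Ae^{-tA}y_0|\ge2e^{-2}|y^{(j)}|/t$ on this interval. Integration and summation give

$$
G\ge2e^{-2}\ln2\sum_j|y^{(j)}|\ge\frac16\sum_j|y^{(j)}|.
$$

Now (6:1) follows from theorem 5:2, and the last statement from the Cauchy-Schwarz inequality.

**Theorem 6:2.** *Let $z_0=x_0$ and $z_{i+1}=z_i+\sigma_i(k-Az_i)$, with any steps $\sigma_i\ge0$ for which $z_i\to h$. Then $L\le\frac32\sum|z_{i+1}-z_i|$.*

To see this, regard (2:4) as a norm $G(y)$ of the initial error. The derivative of $G(e^{-\sigma A}y)$ at $\sigma=0$ is $-|Ay|$. Since $e^{-\sigma A}y=y-\sigma Ay+O(\sigma^2)$, the convex function $G(y-\sigma Ay)$ has the same derivative there. Consequently

$$
G(y)-G(y-\sigma Ay)\le\sigma|Ay|.
$$

Adding these inequalities along the sequence, we get $G(y_0)\le\sum|z_{i+1}-z_i|$, and theorem 5:2 applies.

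**Theorem 6:3.** *Let $A$ be a bounded self-adjoint operator in a real Hilbert space, with $(x,Ax)>0$ for $x\ne0$, and let $k=Ah$. Then* (3:1) *and* (6:1) *remain true, infinite values being allowed. Hence the cg-polygon has finite length if, and only if, $\sum|y^{(j)}|$ converges.*

If the process terminates, it takes place in an invariant subspace of finite dimension, and nothing is new. Otherwise let $A_N$ be the compression of $A$ to the span of $r_0,\dots,r_{N-1}$. The first $N$ sides of the polygon are the sides of the complete cg-polygon of the system $A_Nx=r_0$, started at zero. Theorem 5:2 gives

$$
G_N\le\ell_0+\dots+\ell_{N-1}\le\tfrac32G_N,\qquad G_N=\int_0^\infty(r_0,e^{-2tA_N}r_0)^{1/2}dt.
$$

The spectral measure of $A_N$ at $r_0$ has $N$ points, and its moments agree with those of $A$ at $r_0$ through degree $2N-1$. It is therefore the Gauss quadrature rule for the latter measure. These rules converge for continuous functions, and they underestimate $e^{-2t\lambda}$ because its derivatives of even order are positive.[9] Thus $G_N\le G$, and $G_N\to G$ by Fatou's lemma. This proves (3:1). The proof of (6:1) needs no change.

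HS also consider, in their section 7, the estimates $\bar x_i$ of least residual, now known as the MINRES iterates. Our upper bounds for $L$ in exact arithmetic apply to them as well, by the following result.

**Theorem 6:4.** *The polygon with vertices $\bar x_0,\dots,\bar x_m$ has length at most $L$.*

By HS (7:2), $\bar x_0=x_0$, and $\bar x_{i+1}$ lies on the segment from $\bar x_i$ to $x_{i+1}$. Hence

$$
|\bar x_{i+1}-\bar x_i|+|x_{i+1}-\bar x_{i+1}|=|x_{i+1}-\bar x_i|\le\ell_i+|x_i-\bar x_i|,
$$

and it remains only to sum over $i$.

[9] For Gauss quadrature, and for the values of the classical polynomials used in section 9, see G. Szegő, *Orthogonal Polynomials*, Amer. Math. Soc. Colloquium Publications **23** (1939).

## 7. An Upper Bound in Terms of the Condition Number

The exact coefficient of $\ln\kappa$ is obtained directly from (4:3). We state the estimate for arbitrary sequences, since it will be needed again in section 10.

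**Theorem 7:1.** *Let $0=w_{-1}<w_0<\dots<w_{m-1}$. Let $F_0,\dots,F_{m-1}$ be positive numbers such that $F_iw_i^2\le KF_0w_0^2$ for all $i$. Put*

$$
P=\sum_iF_i(w_i-w_{i-1}),\qquad Q=\sum_iF_i^2(w_i^2-w_{i-1}^2).
$$

*Then $P^2\le\bigl(\Phi_m(K)+\frac94\bigr)Q$.*

By homogeneity we may take $F_0=w_0=1$. Let $F(w)$ equal $F_i$ for $w_{i-1}<w\le w_i$, and let it vanish beyond $w_{m-1}$. Then

$$
P=\int_0^\infty F\,dw,\qquad Q=\int_0^\infty2wF^2dw,\qquad F(w)\le\frac K{w^2}.
$$

The interval $(0,1]$ contributes 1 to each integral. The interval $(5K,\infty)$ contributes at most $\frac15$ to $P$.

The part of $(1,5K]$ on which $F\ne0$ consists of at most $m$ intervals $(\alpha_j,\beta_j]$, on each of which $F$ is constant. If such an interval contributes $Q_j$ to $Q$, it contributes $(T_jQ_j)^{1/2}$ to $P$, where

$$
T_j=\frac{\beta_j-\alpha_j}{\beta_j+\alpha_j}=\tanh\Bigl(\frac12\ln\frac{\beta_j}{\alpha_j}\Bigr).
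$$

The logarithms $\ln(\beta_j/\alpha_j)$ have sum at most $\ln5K$. On the positive axis, $\tanh$ is increasing and concave, with slope at most 1. Therefore

$$
\sum_jT_j\le\Phi_m(5K)\le\Phi_m(K)+\tfrac12\ln5.
$$

By the Cauchy-Schwarz inequality,

$$
P^2\le\Bigl(\frac65+\sum_j(T_jQ_j)^{1/2}\Bigr)^2\le\Bigl(\frac{36}{25}+\sum_jT_j\Bigr)\Bigl(1+\sum_jQ_j\Bigr).
$$

The last factor is at most $Q$, and $\frac{36}{25}+\frac12\ln5<\frac94$. The theorem follows.

Take $F_i=f_i$. By (4:4) we may choose $K=\kappa$, and by (4:3) we have $P=L$ and $Q=|y_0|^2$. This gives the right half of (3:2):

**Theorem 7:2.** *For every system,*

$$
L^2\le\bigl(\Phi_m(\kappa)+\tfrac94\bigr)|y_0|^2\le\bigl(\tfrac12\ln\kappa+\tfrac94\bigr)|y_0|^2. \tag{7:1}
$$

There is no such bound for general methods of conjugate directions. If $A=I$, $x_0=0$, and $h=(1,\dots,1)$, the estimates given by elimination trace a polygon of length $\sqrt n\,|y_0|$, although $\kappa=1$.

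## 8. Construction of Long Polygons

For given $w_i$, the Cauchy-Schwarz inequality applied to (4:3) shows that $L/|y_0|$ is largest when $f_i$ is proportional to $1/(w_i+w_{i-1})$. Theorem 4:2 permits this choice. It remains to select the $w_i$ so that the condition number is small.

Fix $\eta\ge0$. Put $s_j=\sinh j\eta/\sinh\eta$ if $\eta>0$, and $s_j=j$ if $\eta=0$. These numbers satisfy

$$
s_{a+b}=s_ae^{b\eta}+s_be^{-a\eta}. \tag{8:1}
$$

**Theorem 8:1.** *Consider the system of order $n$ given by theorem* 4:2 *with*

$$
w_i=s_{i+1}s_{i+2},\qquad f_i=\frac1{w_i+w_{i-1}}\qquad(0\le i<n). \tag{8:2}
$$

*Its condition number is at most $K(\eta)=e^{-\eta}s_ns_{n+1}$, and*

$$
\frac{L^2}{|y_0|^2}=\tanh\eta\,\sum_{j=1}^n\coth j\eta. \tag{8:3}
$$

*For $\eta=0$ the right side is to be read as $H_n=1+\frac12+\dots+\frac1n$.*

The addition formulas give

$$
w_i+w_{i-1}=s_2s_{i+1}^2,\qquad w_i-w_{i-1}=s_{2i+2},\qquad s_{i+2}^2-s_{i+1}^2=s_{2i+3}. \tag{8:4}
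$$

By (4:3), both $L$ and $|y_0|^2$ are equal to

$$
\sum_{i=0}^{n-1}\frac{w_i-w_{i-1}}{w_i+w_{i-1}}=\sum_{j=1}^n\frac{s_{2j}}{s_2s_j^2}.
$$

This proves (8:3).

The least eigenvalue is bounded by means of the trace. By (4:2) and summation by parts,

$$
\frac1{\lambda_{\min}}\le\operatorname{tr}A^{-1}=\sum_if_i(w_i^2-w_{i-1}^2)=\sum_i(w_i-w_{i-1})=s_ns_{n+1}.
$$

It remains to show that $\lambda_{\max}\le e^{-\eta}$. We use the device of chain sequences.[10] Define $\alpha_i$ and $\beta_i$ by the formulas on the left below. Those on the right follow from (8:1).

$$
\alpha_i=\frac{s_{i+2}e^{(i+1)\eta}}{s_{2i+3}},\qquad1-\alpha_i=\frac{s_{i+1}e^{-(i+2)\eta}}{s_{2i+3}},
$$

$$
\beta_i=\frac{s_ie^{(i+2)\eta}}{s_{2i+2}},\qquad1-\beta_i=\frac{s_{i+2}e^{-i\eta}}{s_{2i+2}}.
$$

All four numbers are nonnegative. For $i<n-1$ we find from (4:1) and (8:4) that

$$
\frac{|r_i|^2}{\Delta_i}=\frac{s_{i+2}^2}{s_{2i+2}s_{2i+3}}=e^{-\eta}\alpha_i(1-\beta_i),
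$$

$$
\frac{|r_{i+1}|^2}{\Delta_i}=\frac{s_{i+1}^2}{s_{2i+3}s_{2i+4}}=e^{-\eta}(1-\alpha_i)\beta_{i+1}.
$$

For $i=n-1$ the left members are smaller than the right members, because $f_n=0$ and $r_n=0$.

Let a vector $z$ have the coordinates $\zeta_i$ in the orthonormal basis $r_i/|r_i|$, and put $\zeta_n=0$. By (4:5) and the Cauchy-Schwarz inequality,

$$
(z,Az)=\sum_{i=0}^{n-1}\frac{(|r_i|\zeta_i-|r_{i+1}|\zeta_{i+1})^2}{\Delta_i}\le e^{-\eta}\sum_{i=0}^{n-1}\bigl[(1-\beta_i)\zeta_i^2+\beta_{i+1}\zeta_{i+1}^2\bigr]\le e^{-\eta}|z|^2.
$$

This completes the proof.

**Theorem 8:2.** *For all $n\ge1$ and $\kappa\ge1$ there is a system of order at most $n$ and condition number at most $\kappa$ with $L^2\ge\Phi_n(\kappa)|y_0|^2$. If $\kappa\le n(n+1)$, it can be chosen so that $L^2>\frac12(\ln\kappa)|y_0|^2$.*

If $n=1$ or $\kappa<2$, a system of order one will do.

Suppose next that $2\le\kappa\le n(n+1)$. Let $\nu$ be the largest integer with $\nu(\nu+1)\le\kappa$. Take the system of theorem 8:1 of order $\nu$, with $\eta=0$. Since $1/j\ge\frac12\ln(1+2/j)$ for $j\ge2$, and $1>\frac12\ln6$, we have

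$$
H_\nu>\tfrac12\ln\bigl[(\nu+1)(\nu+2)\bigr]>\tfrac12\ln\kappa\ge\Phi_n(\kappa).
$$

Suppose finally that $n\ge2$ and $\kappa>n(n+1)$. The function $K(\eta)$ is continuous, equals $n(n+1)$ at zero, and tends to infinity. Choose $\eta>0$ with $K(\eta)=\kappa$. Write $\ln s_{n+1}=n\eta+\rho$, where $\rho\ge0$ by (8:1). Since $\kappa\le s_{n+1}^2$, the concavity of $\tanh$ gives

$$
\Phi_n(\kappa)\le n\tanh\Bigl(\eta+\frac\rho n\Bigr)\le n\tanh\eta+\frac\rho{\cosh^2\eta}.
$$

Since $\coth$ decreases, (8:3) gives

$$
\frac{L^2}{|y_0|^2}\ge\tanh\eta\int_1^{n+1}\coth t\eta\,dt=n\tanh\eta+\rho\,\frac{\tanh\eta}\eta.
$$

As $\sinh\eta\cosh\eta\ge\eta$, the second of these bounds is at least the first. This proves the theorem, and with it (3:2).

[10] H. S. Wall, *Analytic Theory of Continued Fractions*, Van Nostrand (1948).

## 9. Example, the Legendre Systems

The case $\eta=0$ has a classical description. Let $\lambda_1,\dots,\lambda_n$ be the zeros of the Legendre polynomial of degree $n$ for the interval $(0,1)$. Let $\mu_1,\dots,\mu_n$ be the weights of the Gauss rule at these points. Take $x_0=0$ and

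$$
A=\operatorname{diag}(\lambda_1,\dots,\lambda_n),\qquad k=\bigl(\sqrt{\lambda_1\mu_1/2},\dots,\sqrt{\lambda_n\mu_n/2}\bigr). \tag{9:1}
$$

The matrix is that of section 17 of HS. The right side differs from theirs by the factors $\sqrt{\lambda_j/2}$.

**Theorem 9:1.** *The system* (9:1) *satisfies* (3:3).

By theorems 6:1 and 7:2 of HS, $f_i$ and $w_i^{-2}$ are the minima of

$$
\tfrac12\sum_j\mu_jR(\lambda_j)^2\qquad\text{and}\qquad\tfrac12\sum_j\mu_j\lambda_jR(\lambda_j)^2
$$

over the polynomials $R$ of degree at most $i$ with $R(0)=1$. For $i<n$ the Gauss rule is exact, so these expressions equal $\frac12\int_0^1R^2d\lambda$ and $\frac12\int_0^1R^2\lambda\,d\lambda$.

The minimum of each integral is the reciprocal of the sum of the squared values at zero of the corresponding orthonormal polynomials of degrees $j=0,\dots,i$. These squared values are $2j+1$ for the weight $1$, and $2(j+1)^3$ for the weight $\lambda$. Hence

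$$
f_i=\frac1{2(i+1)^2},\qquad w_i=(i+1)(i+2).
$$

These are the data (8:2) with $\eta=0$. By (4:1) and (4:2) they determine $A$ up to an orthogonal change of coordinates, so theorem 8:1 applies.

**Theorem 9:2.** *The constant $\frac32$ in theorem* 5:2 *cannot be replaced by any number less than $\sqrt2$.*

We first show that, for every system,

$$
G\le\bigl(2+\tfrac12\sqrt{\ln\kappa}\bigr)|y_0|. \tag{9:2}
$$

In (2:4) the range $t\le1/\lambda_{\max}$ contributes at most $|y_0|$. For $t\ge1/\lambda_{\min}$ the integrand is at most $\lambda_{\min}e^{-t\lambda_{\min}}|y_0|$, so this range contributes less than $|y_0|$. Expansion in eigenvectors gives

$$
\int_0^\infty t\,|Ae^{-tA}y_0|^2dt=\tfrac14|y_0|^2.
$$

Over the remaining range, $\int dt/t=\ln\kappa$. By the Cauchy-Schwarz inequality it contributes at most $\frac12\sqrt{\ln\kappa}\,|y_0|$, and (9:2) follows.

For the systems (9:1) we conclude that

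$$
\frac LG\ge\frac{\sqrt{H_n}}{2+\frac12\sqrt{\ln[n(n+1)]}}.
$$

The right side tends to $\sqrt2$ as $n\to\infty$, which proves the theorem.

## 10. The Effect of Inexact Products

### 10.1. The inexact process

Suppose that the product $Ap_i$ is replaced, in both places where it occurs in (2:1), by the same vector

$$
z_i=Ap_i+g_i,\qquad|g_i|\le\epsilon\lambda_{\max}|p_i|. \tag{10:1}
$$

The errors $g_i$ are otherwise arbitrary. The initial residual and all other operations are exact. We stop at the first index $N$ for which $|r_N|\le\epsilon^2|r_0|$, and in this section $L$ denotes the length of the polygon $x_0,\dots,x_N$. An earlier stop can only shorten the polygon.

The vector $r_i$ is no longer the true residual. The difference is

$$
(k-Ax_i)-r_i=\sum_{j<i}a_jg_j,\qquad\text{so that}\qquad|(k-Ax_i)-r_i|\le\epsilon\lambda_{\max}L. \tag{10:2}
$$

The residuals need no longer be orthogonal, and $N$ may exceed $n$. Nevertheless the bound on the length is almost unchanged.

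**Theorem 10:1.** *Let $0<\epsilon\le1/e$, and suppose that $\omega=\epsilon\kappa\ln(1/\epsilon)\le1/100$. Then the inexact process is well defined, $N$ is finite, and*

$$
L^2\le(1+30\omega)\bigl(\tfrac12\ln\kappa+3\bigr)|y_0|^2. \tag{10:3}
$$

The proof occupies the next two parts.

### 10.2. Local relations

Divide $A$ and $k$ by $\lambda_{\min}$, so that $\lambda_{\min}=1$ and $\lambda_{\max}=\kappa$. Put $\delta=\epsilon\kappa$. Then $\delta\le\omega\le1/100$ and $|g_i|\le\delta|p_i|$.

If $(p_i,r_i)=|r_i|^2\ne0$, then $(p_i,z_i)\ge(1-\delta)|p_i|^2>0$. The step is therefore defined, and it gives $(p_i,r_{i+1})=0$ and $(p_{i+1},r_{i+1})=|r_{i+1}|^2$. By induction, with the notation (2:2), we have for $i<N$

$$
(q_i,r_i)=1,\quad(q_i,r_{i+1})=0,\quad q_i=q_{i-1}+\frac{r_i}{|r_i|^2},\quad w_i^2=w_{i-1}^2+\frac1{|r_i|^2}. \tag{10:4}
$$

As before, $\ell_i=\Delta_iw_i$. Put

$$
t_i=\ell_iw_i=\frac{|p_i|^2}{(p_i,z_i)},\qquad\tau_i=t_0+\dots+t_{i-1}.
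$$

Then $1/(\kappa+\delta)\le t_i\le1/(1-\delta)$.

We now define $y_i=A^{-1}r_i$ and $f_i=(r_i,y_i)$. This leaves $y_0$ unchanged, and

$$
|y_i|^2\le f_i\le|r_i|^2\le\kappa f_i.
$$

Let $e_i=a_ig_i$. Both $e_i$ and $A^{-1}e_i$ have length at most $\delta\ell_i$, and

$$
y_i-y_{i+1}=\Delta_iq_i+A^{-1}e_i. \tag{10:5}
$$

Taking the scalar product with $r_i+r_{i+1}$ and using (10:4), we get

$$
f_i-f_{i+1}=\Delta_i+\theta_i,\qquad\theta_i=(y_i+y_{i+1},e_i). \tag{10:6}
$$

In exact arithmetic $(y_i,q_i)=w_i^2f_i$. To measure the failure of this identity, set $D_0=0$ and $D_{i+1}=(y_{i+1},q_i)-w_i^2f_{i+1}$. From (10:4), (10:5), and (10:6) we obtain, for $i<N$,

$$
D_i=(y_i,q_i)-w_i^2f_i,\qquad D_{i+1}-D_i=w_i^2\theta_i-(A^{-1}e_i,q_i). \tag{10:7}
$$

We claim that, for all $i<N$,

$$
w_i^2f_i\le4,\qquad f_i-f_{i+1}\ge(1-6\delta)\Delta_i,\qquad|D_{i+1}-D_i|\le7\delta t_i. \tag{10:8}
$$

The first inequality implies the other two. Indeed, it gives $w_i|y_i|\le2$, so that by (10:5)

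$$
|\theta_i|\le\delta\ell_i\bigl(2|y_i|+(1+\delta)\ell_i\bigr)\le\delta\Delta_i\bigl(4+(1+\delta)t_i\bigr)\le6\delta\Delta_i.
$$

It remains only to insert this bound in (10:6) and (10:7).

The first inequality holds for $i=0$, since $w_0^2f_0\le1$. Let $0<i<N$, and suppose that (10:8) holds for all $j<i$. Then $\Delta_j=t_j/w_j^2\ge t_jf_j/4$, and so $f_{j+1}\le f_je^{-t_j/5}$. As the process has not yet stopped,

$$
\epsilon^4|r_0|^2<|r_i|^2\le\kappa f_i\le\kappa|r_0|^2e^{-\tau_i/5}.
$$

Since $\kappa\le1/\epsilon$, it follows that

$$
\tau_i\le25\ln(1/\epsilon),\qquad|D_i|\le7\delta\tau_i\le175\,\omega<2. \tag{10:9}
$$

Put $u=w_if_i^{1/2}$. By (10:7), $u^2\le w_i|y_i|+|D_i|\le u+2$, and hence $u\le2$. This establishes (10:8).

The bound (10:9) holds for every $i<N$, while each $t_j$ is at least $1/(\kappa+\delta)$. Therefore $N$ is finite.

### 10.3. The length of the inexact polygon

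Put $F_i=\Delta_i+\dots+\Delta_{N-1}$ and $F_N=0$. Form the sums $P$ and $Q$ of theorem 7:1, with $m=N$. Summation by parts gives

$$
P=L,\qquad Q=\sum_{i<N}\Delta_iw_i^2(F_i+F_{i+1}).
$$

By (10:8) we have $f_i\ge(1-6\delta)F_i$. Hence $F_iw_i^2\le4/(1-6\delta)$, whereas $F_0w_0^2\ge t_0\ge1/(\kappa+\delta)$. Theorem 7:1 therefore applies with $K=4.3\kappa$. Since $\frac12\ln4.3<\frac34$, it yields

$$
L^2\le MQ,\qquad M=\tfrac12\ln\kappa+3. \tag{10:10}
$$

We must still compare $Q$ with $|y_0|^2$. The scalar product of (10:5) with $y_i+y_{i+1}$ is

$$
|y_i|^2-|y_{i+1}|^2=\Delta_iw_i^2(f_i+f_{i+1})+\Delta_i(D_i+D_{i+1})+(y_i+y_{i+1},A^{-1}e_i).
$$

We sum over $i<N$ and treat the three terms on the right in turn.

The first terms have sum at least $(1-6\delta)Q$.

Since the $w_j$ increase, $\tau_{i+1}\le w_iL$. Thus $|D_i|$ and $|D_{i+1}|$ are at most $7\delta w_iL$, and the second terms have sum at most $14\delta L^2$ in absolute value.

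By (10:5), every $|y_i|$ is at most $|y_0|+(1+\delta)L$. The sum of the third terms is therefore bounded in absolute value by

$$
2\delta L\bigl(|y_0|+(1+\delta)L\bigr)\le\delta|y_0|^2+4\delta L^2.
$$

Altogether,

$$
(1-6\delta)Q\le(1+\delta)|y_0|^2+18\delta L^2.
$$

Combining this with (10:10), and using $M\ge3$, we find

$$
(1-20\delta M)L^2\le(1+\delta)M|y_0|^2.
$$

The inequality $\epsilon\kappa\le1/100$ gives $M\le\ln\kappa+\ln100\le\ln(1/\epsilon)$, so that $\delta M\le\omega$. Finally, $(1+\omega)/(1-20\omega)\le1+30\omega$ for $\omega\le1/100$. This proves theorem 10:1.

### 10.4. The attainable accuracy

Let $B(\kappa,\epsilon)$ be the supremum of

$$
\frac{|k-Ax_N|}{\epsilon\lambda_{\max}|y_0|}
$$

over all systems, of any order, with condition number at most $\kappa$, and over all errors allowed by (10:1).

**Theorem 10:2.** *For every $\kappa\ge1$,*

$$
\tfrac12\ln\kappa\le\liminf_{\epsilon\to0}B(\kappa,\epsilon)^2\le\limsup_{\epsilon\to0}B(\kappa,\epsilon)^2\le\tfrac12\ln\kappa+3.
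$$

The upper bound follows from (10:2), (10:3), and $|r_N|\le\epsilon^2\lambda_{\max}|y_0|$.

For the lower bound, fix by theorem 8:2 a system whose exact polygon has length greater than $(\frac12\ln\kappa)^{1/2}|y_0|$. Fix a unit vector $v$, and take $g_i=\epsilon\lambda_{\max}|p_i|v$. All terms of the sum in (10:2) then point the same way, so that

$$
|k-Ax_N|\ge\epsilon\lambda_{\max}\bigl(L-\epsilon|y_0|\bigr).
$$

The exact residuals $r_0,\dots,r_{m-1}$ are different from zero. Hence $N\ge m$ for small $\epsilon$, and the first $m$ inexact steps tend to the exact ones as $\epsilon\to0$. The lower limit of $L$ is thus at least the length of the exact polygon, and the theorem is proved.

## 11. Numerical Illustrations

*Example 1.* The system of order four in table 1 of HS provides a check on (4:3). There $|r_i|^2=1,6,30,20$ and $a_i=1,6,\frac56,\frac15$. It follows that

$$
\Delta_i=1,\,36,\,25,\,4;\qquad f_i=66,\,65,\,29,\,4;\qquad w_i^2=1,\,\tfrac76,\,\tfrac65,\,\tfrac54.
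$$

Formula (4:3) gives $|y_0|^2=5089$, in agreement with $y_0=(-66,24,-11,6)$. Thus $|y_0|=71.34$, while $L=71.74$. This polygon is almost straight.

*Example 2.* The table concerns the Legendre systems, and its entries are evaluated from the formulas above. The last two columns are upper bounds for $L/|y_0|$. The first is the right member of (7:1), with $\kappa$ replaced by $n(n+1)$. The second is the bound that follows from the acute angles alone.

| $n$ | $n(n+1)$ | $L/\lvert y_0\rvert=\sqrt{H_n}$ | Bound from (7:1) | $\sqrt n$ |
|---|---|---|---|---|
| 2 | 6 | 1.22 | 1.77 | 1.41 |
| 10 | 110 | 1.71 | 2.14 | 3.16 |
| 100 | 10,100 | 2.28 | 2.62 | 10.00 |
| 1,000 | 1,001,000 | 2.74 | 3.03 | 31.62 |

The ratio is unbounded, but it grows very slowly. By (7:1), no exact cg-polygon with $\kappa\le10^{16}$ is as much as 4.6 times as long as the segment joining its ends.
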